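# Redrawing the Policy at Every Step Has a Sharp PAC-Bayesian Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A PAC-Bayesian certificate for reinforcement learning covers an agent that draws one policy from the posterior and keeps it for the episode. Agents such as PB-SAC instead draw new policies at every step and select among the actions they propose. We determine the cost of certifying such an agent from off-policy trajectories. The KL term is multiplied by $1+D$, where $D$ is the $\chi^2$-disagreement among posterior draws accumulated over one mixing window. Our bound is optimal among all certificates up to a logarithm. For single draws and a fourth-moment version of $D$, it is optimal up to a constant. The proof chains over ensembles of doubling size.

## 1. Introduction

A performance certificate should describe the agent that is actually run. In PAC-Bayesian reinforcement learning (RL), the certified quantity is $\mathbb E_{\theta\sim\rho}V(\pi_\theta)$, the value of sampling $\theta$ from the posterior $\rho$ once per episode.

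Zitouni et al. (2025) build their algorithm PB-SAC around such a certificate. Its posterior-guided exploration, however, consults $\rho$ anew at each step. It draws $K$ policies and executes the proposal that the critic ranks highest. Even for $K=1$, this is a different agent. A posterior with mass $\eta$ on a policy that crashes immediately loses at most $\eta$ when sampled once, but it crashes after about $1/\eta$ steps when sampled repeatedly.

This paper asks **what it costs to certify an agent that redraws**. Its value is nonlinear in $\rho$, so the usual change of measure does not apply. Treating all the draws as one parameter restores linearity, but it multiplies the KL term by the number of draws, however similar the sampled policies are.

We show that the price is set by disagreement. Suppose that the chain forgets its past within $\ell$ steps and that the importance weights over $\ell$ steps are at most $M$. Let $d$ measure the one-step disagreement among draws. With $T$ trajectories of length $H$ and no discounting, the optimal certificate width for the average reward is of order

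$$
\sqrt{\frac{M\,\ell\,(1+K\ell d)\,(\mathrm{KL}(\rho\|\mu)+1)}{TH}},
$$

up to a logarithm. The mixing window thus enters twice, through the effective sample size and through the complexity of the posterior. Redrawing is essentially free when $d\lesssim1/(K\ell)$.

Our contributions are an upper bound with explicit constants (Theorem 3.2) and a matching lower bound for every certificate when $d\le1$ (Theorem 5.1). We also show that the disagreement cannot be measured on the logged states alone, and that it cannot be replaced by mutual information.

## 2. Preliminaries

### 2.1 Reinforcement Learning

We consider a Markov decision process (MDP) with horizon $H$, standard Borel state and action spaces, and rewards $R_t=R_t(S_t,A_t)\in[0,1]$. Transitions and policies may depend on time, and suprema over states include the time index. For $\gamma\in(0,1]$, let

$$
H_\gamma=\sum_{t=1}^H\gamma^{t-1},\qquad c_t=\frac{\gamma^{t-1}}{H_\gamma},\qquad V(\pi)=\mathbb E_\pi\sum_{t=1}^Hc_tR_t\in[0,1].
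$$

The data are $T$ independent trajectories of a known behavior policy $\pi_b$.

### 2.2 PAC-Bayesian Bounds

A prior $\mu$ on a parameter space $\Theta$ is fixed before the data are collected. We write $\mathrm{KL}=\mathrm{KL}(\rho\|\mu)$. A *certificate* is a data-dependent lower bound on the value that holds for all posteriors simultaneously with probability at least $1-\delta$. Its *slack* at $\rho$ is the true value minus this bound.

### 2.3 Previous Bounds

The bounds of Fard et al. (2011), Majumdar et al. (2021) and Zitouni et al. (2025) control posterior averages over a single draw. In contextual bandits, the averaged policy can be certified because its value is linear in $\rho$ (London and Sandler, 2019; Sakhi et al., 2023). Aouali et al. (2024) point out that this argument stops working when the estimator is nonlinear.

Aminian et al. (2023) treat nonlinear functionals of a parameter distribution through the stability of the training map, rather than uniformly over posteriors. Hanneke et al. (2026) and Doron-Arad et al. (2026) study the horizon dependence of learning one generator that is iterated. We know of no earlier certificate for redrawing beyond the product construction described above.

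We borrow four ideas:

- replacing a posterior by a random finite ensemble (Schapire et al., 1998; Langford et al., 2001);
- chaining PAC-Bayes bounds (Audibert and Bousquet, 2007; Clerico et al., 2022);
- comparing an ensemble with its two halves, as in antithetic multilevel Monte Carlo (Giles, 2015; Szpruch and Tse, 2021);
- restricting importance weights to a recent window (Hu and Wager, 2023).

## 3. A PAC-Bayesian Bound for Redrawn Policies

### 3.1 Problem Setup

For a distribution $\nu$ on $\Theta$, let $\bar\pi_\nu=\int\pi_\theta\,d\nu(\theta)$. At state $s$, the **redraw policy** $\pi^\nu$ samples $K$ independent proposals from $\bar\pi_\nu(\cdot|s)$. It then chooses its action by a fixed, possibly randomized, function of $s$ and the proposals. Posterior-guided exploration with a frozen critic is an example.

We assume that policies have jointly measurable densities with respect to a $\sigma$-finite measure, and that $\pi^\nu(\cdot|s)\ll\pi_b(\cdot|s)$.

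**Disagreement.** For $p\in\{2,4\}$, define

$$
d_p(\rho)=\sup_s\left(\mathbb E\left|\frac{\pi_\theta(b|s)}{\bar\pi_\rho(b|s)}-1\right|^p\right)^{2/p},
$$

where $\theta\sim\rho$ and $b\sim\bar\pi_\rho(\cdot|s)$ are independent. Thus $d_2\le d_4$, and $d_2=\sup_s\mathbb E_{\theta\sim\rho}\,\chi^2(\pi_\theta(\cdot|s)\|\bar\pi_\rho(\cdot|s))$. Neither quantity involves the dynamics or the rewards.

**Windows.** Fix $\ell\in\{1,\dots,H\}$. Window $t$ consists of the steps $\max(1,t-\ell+1),\dots,t$. Its *start* is the preceding state–action pair, or the initial law if $t\le\ell$. Set

$$
D_p=K\ell\,d_p(\rho),\qquad n=\frac{T}{c_1+\dots+c_\ell},\qquad
W_t(\nu)=\prod_{u\in\text{window }t}\frac{\pi^\nu(A_u|S_u)}{\pi_b(A_u|S_u)}.
$$

The effective sample size satisfies $n\ge TH_\gamma/\ell$.

Let $\beta_\ell(\rho)$ be the largest total variation distance, under $\pi^\rho$, between the laws of $(S_t,A_t)$ given two values of $(S_{t-\ell},A_{t-\ell})$, over all $t>\ell$. The choice $\ell=H$ needs no mixing assumption: it gives $\beta_\ell=0$ and $n=T$.

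**Estimator.** Fix $M\ge1$ and clip the weights smoothly with

$$
\psi(w)=\begin{cases}w,&w\le M,\\ 2M-M^2/w,&w>M.\end{cases}
$$

Then $\min(w,M)\le\psi(w)\le\min(w,2M)$. An *$m$-ensemble* $\nu_m$ is the empirical distribution of $m$ independent draws from $\rho$. Our estimator is

$$
\hat V_m(\rho)=\mathbb E_{\nu_m}\,\frac1T\sum_{j=1}^T\sum_{t=1}^Hc_tR_t^{(j)}\,\psi\big(W_t^{(j)}(\nu_m)\big).
$$

The clipping bias is $\operatorname{clip}(\rho)=\sup_{t,\text{start}}\mathbb E_{\pi_b}[(W_t(\rho)-M)_+\mid\text{start}]$.

The analysis rests on the effect of doubling the ensemble. Let $U(\nu)=R_t\psi(W_t(\nu))$ and $U^m=U(\nu_m)$. For the two halves $\nu,\nu'$ of a $2m$-ensemble, let

$$
\Delta^{2m}=U\Big(\frac{\nu+\nu'}2\Big)-\frac{U(\nu)+U(\nu')}2.
$$

**Lemma 3.1 (Doubling).** *Let $\alpha_2=24$ and $\alpha_4=600$. Fix $\rho$, a window and its start. With expectations over the ensembles and the behavior trajectory,*

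$$
\mathbb E(\Delta^{2m})^2\le2M\Big(\frac{\alpha_pD_p}{m}\Big)^{p/2}\quad(p=2,4),
\qquad
|\mathbb EU^m-\mathbb EU(\rho)|\le\frac{48D_2}{m}.
$$

Each half differs from $\rho$ at first order, but these differences cancel in $\Delta^{2m}$. The proofs for this section are in Appendix B.

### 3.2 Main Result

**Theorem 3.2.** *Fix $\mu$, $\ell$, $M$, the selection rule and $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds for every $\rho$, each $p\in\{2,4\}$ and every power of two $m_0\ge\max(1,\alpha_pD_p)$. Suppose that*

$$
x:=\sqrt{\frac{M\,[\,4m_0(\mathrm{KL}+1)+\ln(1/\delta)\,]}{n}}\le1,
$$

*and let $m=m_02^{\lfloor\log_2(1/x)\rfloor}$. Then*

$$
-\epsilon_p-\beta_\ell(\rho)\;\le\;V(\pi^\rho)-\hat V_m(\rho)\;\le\;\epsilon_p+\beta_\ell(\rho)+\operatorname{clip}(\rho),
$$

*where $\epsilon_2=(9+4\log_2(1/x))\,x$ and $\epsilon_4=23x$.*

The left inequality is the certificate, and it requires no bound on the importance weights. With the smallest admissible $m_0$,

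$$
x\asymp\sqrt{\frac{M\,[\,(1+K\ell d_p)(\mathrm{KL}+1)+\ln(1/\delta)\,]}{n}}.
$$

### 3.3 Improvements and Discussion

**Comparison with the product posterior.** Treating the draws in a window as one parameter costs $K\ell\cdot\mathrm{KL}$. It also clips the weights of the individual draws. Their second moment can be $(1+d_2)^\ell$ even when $K=1$ and $\pi^\rho=\pi_b$. Theorem 3.2 replaces $K\ell$ by $1+K\ell d_p$, and its clipping bias involves only $\pi^\rho$.

**Comparison with a single ensemble.** The classical ensemble argument, combined with Lemma 3.1, gives a width of order $\sqrt{Mm\,\mathrm{KL}/n}+D_2/m$. Optimizing over $m$ gives a cube-root rate. Chaining recovers the square root.

**Mixing time.** If $\beta_\tau(\rho)\le1/2$, submultiplicativity gives $\beta_\ell(\rho)\le2^{-\lfloor\ell/\tau\rfloor}$. For such posteriors, take $\ell=\min(H,\tau\lceil\log_2(2TH)\rceil)$. Up to logarithms, the width is

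$$
\sqrt{\frac{M\tau\,(1+K\tau d_2)(\mathrm{KL}+1)}{TH_\gamma}}.
$$

This has the form proposed by Zitouni et al. (2025), with the additional factor $M(1+K\tau d_2)$. Their bound uses the mixing time of the behavior chain. Appendix B.4 converts that quantity into a valid $\tau$ under a coverage condition. We do not use their theorem, for a reason given in Appendix D.

**Agreement on the data is not enough.** Take $\gamma=K=M=1$ and $\ell=H$. Each episode has a uniform context in $\{1,\dots,2T\}$ and pays $1$ per step until the agent plays "crash". The behavior policy crashes with arbitrarily small positive probability. Policy $\theta_A$ crashes exactly in the contexts outside $A$.

Let $\mu$ put mass $1/2$ on the full set and spread the rest uniformly over all subsets. Let $\rho$ put mass $1-1/T$ on the full set and $1/T$ on the set of logged contexts. Then $\mathrm{KL}\le3\ln2$ and all draws agree on every logged state. Unless a crash was logged, $\hat V_m\ge1$. Yet $V(\pi^\rho)\le1/2+T/H$. For $H\gg T\gg1$, the theorem would therefore fail if $d_p$ were measured only on logged states.

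## 4. Computing the Certificate

The procedure has three steps.

1. Freeze the prior, the critic, $\ell$ and $M$, and collect the trajectories.
2. Choose any posterior. Use upper bounds on $d_p$ and $\beta_\ell$ to compute $m$ and the width.
3. Estimate $\hat V_m$ by averaging over $I$ independent ensembles. By Hoeffding's inequality, subtracting $M\sqrt{2\ln(1/\delta')/I}$ adds at most $\delta'$ to the failure probability.

The disagreement can have a closed form. For $\pi_\theta(\cdot|s)=\mathcal N(\langle\theta,\phi(s)\rangle,\sigma_a^2)$ and $\rho=\mathcal N(\upsilon,\Sigma)$, a Gaussian integral gives

$$
d_2=\sup_s\frac{\phi(s)^\top\Sigma\,\phi(s)}{\sigma_a^2}.
$$

The price of redrawing is then governed by the ratio of parameter noise to action noise.

## 5. Tightness of the Certificate

**Theorem 5.1.** *There is a universal $c>0$ with the following property. Let $4\le\ell\le H$, $\gamma^\ell\ge1/2$, $M\ge2$ and $d\in[0,1]$, and let $K,T,k\ge1$ be integers. There are a policy class, a prior, a behavior policy, a finite set $\mathcal R$ of posteriors and a finite family of MDPs such that:*

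1. *The selection rule maximizes a fixed critic. In every MDP of the family, every $\rho\in\mathcal R$ has $\mathrm{KL}\le k$, $d_2\le d$ and $\beta_\ell=\operatorname{clip}=0$. If $K=1$, also $d_4\le d$.*
2. *For every learner $\hat\rho\in\mathcal R$, some MDP in the family satisfies, with probability at least $1/3$,*

$$
\max_{\rho\in\mathcal R}V(\pi^\rho)-V(\pi^{\hat\rho})\ge c\min\left\{1,\sqrt{\frac{M(1+K\ell d)\,k}{n}}\right\}.
$$

*Consequently, for every certificate, some MDP in the family makes its slack at the best posterior at least this large with probability at least $1/3-\delta$.*

The proof is in Appendix C. For fixed $\delta<1/3$, Theorems 3.2 and 5.1 match up to a constant for $K=1$ and $p=4$. They match up to a logarithm for every $K$ and $p=2$.

**Remark 5.2 (Mutual information is too small).** Replacing $\chi^2$ by KL in the definition of $d_2$ gives the mutual information between a draw and its proposal. In a variant of the construction, this information sums to $O(\ln(eK))$ over a window, while the necessary multiplier of $k$ is of order $K$ (Appendix C.4). So Theorem 3.2 fails with that substitution.

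## 6. Conclusion

Redrawing multiplies the PAC-Bayesian complexity by one plus the disagreement accumulated over a mixing window. Chaining over ensemble sizes attains this price, and no certificate can avoid it in the worst case.

Several limitations remain. We do not know whether the logarithm in $\epsilon_2$ is necessary, and the lower bound covers only $d\le1$. Chains that mix geometrically, rather than exactly, incur further logarithms through the choice of $\ell$. The constants are not optimized, and we have run no experiments.

## Appendix A. Mathematical Tools

**Lemma A.1 (Change of measure).** If $\mathbb E_{\rm data}\,e^{f(\theta,{\rm data})}\le1$ for every $\theta$, then with probability at least $1-\delta$, every $\rho$ satisfies $\mathbb E_\rho f\le\mathrm{KL}(\rho\|\mu)+\ln(1/\delta)$. This is the Donsker–Varadhan inequality combined with Markov's inequality.

**Lemma A.2 (Rio, 2009).** Martingale differences $\zeta_i\in L^4$ satisfy $\|\sum_i\zeta_i\|_4^2\le3\sum_i\|\zeta_i\|_4^2$.

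**Lemma A.3 (Assouad; Tsybakov, 2009, Theorem 2.12).** Let laws be indexed by $\omega\in\{\pm1\}^q$. If those at Hamming distance one are within total variation $1/4$, then every estimator of $\omega$ has expected Hamming error at least $3q/8$ for some $\omega$.

## Appendix B. Derivation of the Bound

### B.1 Proof of Lemma 3.1

We may assume that the relevant $D_p$ is finite. Let $\nu,\nu'$ be independent $m$-ensembles and let $\bar\nu=(\nu+\nu')/2$.

**Step 1: likelihood ratios.** Run $\pi^\nu$ on the window, recording states, actions and proposals, and call the law of this record $Q_\nu$. List the proposals in order as $b_1,\dots,b_N$, with states $s_1,\dots,s_N$, where $N\le K\ell$.

If $\bar\pi_\rho(b|s)=0$, then $\pi_\theta(b|s)=0$ for $\rho$-almost every $\theta$. Fubini's theorem therefore gives $Q_\nu\ll Q_\rho$ almost surely. The transition and selection kernels do not depend on $\nu$, so the likelihood ratio is $\Lambda=\Lambda_N$, where

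$$
\Lambda_i=\prod_{i'\le i}(1+e_{i'}),\qquad e_i=\frac{\bar\pi_\nu(b_i|s_i)}{\bar\pi_\rho(b_i|s_i)}-1.
$$

Define $\Lambda',e'$ and $\bar\Lambda,\bar e$ in the same way from $\nu'$ and $\bar\nu$. Note that $\bar e_i=(e_i+e_i')/2$.

Write $\mathsf E$ and $\mathsf P$ for expectation and probability when the record has law $Q_\rho$ and is independent of the ensembles. Given the ensembles, the three likelihood ratio processes are martingales of mean one. Given the record, $e_i$ is an average of $m$ independent centered variables. Hence

$$
\mathsf Ee_i^2\le d_2/m,\qquad \mathsf Ee_i^4\le3d_4^2/m^2,\tag{1}
$$

and the same bounds hold for $e_i'$ and $\bar e_i$.

Let $\mathcal H$ be generated by the ensembles, states and actions, without the proposals. Let $u,u',\bar u$ be the conditional expectations of $\Lambda,\Lambda',\bar\Lambda$ given $\mathcal H$, and let $w=W_t(\rho)$. The three importance weights are then $wu$, $wu'$ and $w\bar u$. For nonnegative $\mathcal H$-measurable $F$, we have $\mathbb E[wF]=\mathsf EF$.

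**Step 2: clipping.** Define

$$
\Gamma(u,u',\bar u)=\Big|\bar u-\frac{u+u'}2\Big|+\frac{(u-u')^2}{u+u'},
$$

with $0/0=0$. This function is convex and homogeneous of degree one. Write $\Gamma=\Gamma(u,u',\bar u)$ and $\Gamma^*=\Gamma(\Lambda,\Lambda',\bar\Lambda)$. Jensen's inequality gives $\Gamma\le\mathsf E[\Gamma^*|\mathcal H]$.

The function $\psi$ is concave and $C^1$. It has $\psi'(y)=\min(1,M^2/y^2)$ and $-\psi''(y)\le2\psi'(y)/y$ for $y\ne M$. On an interval where $\psi'\le L$, the function $\psi(y)+2Ly\ln y$ is therefore convex. Combining this with $\ln z\le z-1$ gives, on that interval,

$$
0\le\psi\Big(\frac{y+y'}2\Big)-\frac{\psi(y)+\psi(y')}2\le L\,\frac{(y-y')^2}{y+y'}.
$$

We can take $L=1$ everywhere and $L=2\sqrt{M/w}$ on $[w/4,\infty)$. Since $\psi$ is also $L$-Lipschitz there, $\Delta=\Delta^{2m}$ satisfies

$$
|\Delta|\le\min(2M,w\Gamma),\qquad
|\Delta|\le2\sqrt{Mw}\,\Gamma\ \text{ if }\min(u,u',\bar u)\ge\tfrac14.\tag{2}
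$$

**Step 3: the case $p=2$.** Applying the arithmetic–geometric mean inequality to each factor gives $\bar\Lambda\ge\sqrt{\Lambda\Lambda'}$. Also $(\Lambda+\Lambda')/2\ge\sqrt{\Lambda\Lambda'}$, and both left-hand sides have mean one. Put

$$
\mathfrak h=1-\mathsf E\sqrt{\Lambda\Lambda'}=\tfrac12\mathsf E(\sqrt\Lambda-\sqrt{\Lambda'})^2.
$$

The first term of $\Gamma^*$ then has mean at most $2\mathfrak h$. The second is at most $2(\sqrt\Lambda-\sqrt{\Lambda'})^2$. Thus $\mathsf E\Gamma^*\le6\mathfrak h$.

We bound $\mathfrak h$ by a form of Hellinger subadditivity (cf. Jayram, 2009). Given the record, $\Lambda$ and $\Lambda'$ are independent and identically distributed. Hence $\mathfrak h\le\mathsf E(\sqrt\Lambda-1)^2\le\mathsf Ef(\Lambda)$, where $f(y)=(y-1)^2/(y+1)$. For $y\ge0$ and $e\ge-1$,

$$
f(y(1+e))-f(y)-yf'(y)e=\frac{4y^2e^2}{(1+y)^2(1+y(1+e))}\le4e^2.
$$

Summing along the martingale and using (1) gives $\mathsf Ef(\Lambda)\le4D_2/m$. By (2),

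$$
\mathbb E|\Delta|\le24D_2/m,\qquad \mathbb E\Delta^2\le2M\cdot24D_2/m.
$$

For the bias, note that $\mathbb EU^{2m}-\mathbb EU^m=\mathbb E\Delta^{2m}$. Moreover,

$$
\mathbb E|U^m-U(\rho)|\le\mathsf E|\Lambda-1|\le\sqrt{2\,\mathsf Ef(\Lambda)}\to0\quad\text{as }m\to\infty.
$$

Summing over $m,2m,4m,\dots$ gives the bound $48D_2/m$.

**Step 4: the case $p=4$.** Let $\eta=D_4/m$. Stop all three martingales when one of them first leaves $[1/2,3/2]$. Let $\mathcal G$ be the event that this never happens, and let $Y$ be the largest distance from $1$ among the three final stopped values.

By Lemma A.2 and (1), at every time, each stopped martingale minus $1$ has squared $L^4$ norm at most $3\cdot\frac94\sqrt3\,\eta\le12\eta$. Therefore $\mathsf EY^4\le432\eta^2$.

The martingale $Z_i=\bar\Lambda_i-(\Lambda_i+\Lambda_i')/2$ has increments

$$
\tfrac12(\bar\Lambda_{i-1}-\Lambda_{i-1})e_i+\tfrac12(\bar\Lambda_{i-1}-\Lambda'_{i-1})e_i'.
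$$

By orthogonality and Hölder's inequality, its stopped value $\tilde Z$ satisfies $\mathsf E\tilde Z^2\le48\eta\cdot\sqrt3\,\eta\le84\eta^2$. On $\mathcal G$ we have $\Gamma^*\le|\tilde Z|+4Y^2$, so

$$
\mathsf E[(\Gamma^*)^2;\mathcal G]\le(2\cdot84+32\cdot432)\eta^2\le14000\eta^2.
$$

On $\mathcal G^c$ we have $Y>1/2$, so each stopped value is at most $1+Y\le24Y^4$. Since $\Gamma^*\le\bar\Lambda+\frac32(\Lambda+\Lambda')$, optional stopping gives

$$
\mathsf E[\Gamma^*;\mathcal G^c]\le96\,\mathsf EY^4\le41472\eta^2.
$$

Also $\mathsf P(\mathcal G^c)\le16\,\mathsf EY^4\le6912\eta^2$.

Let $\mathcal B=\{\min(u,u',\bar u)<1/4\}$. On $\mathcal B$ we must have $\mathsf P(\mathcal G|\mathcal H)<1/2$, so $\mathsf P(\mathcal B)\le2\mathsf P(\mathcal G^c)$. From (2) and $\Gamma\le\min(\Gamma,\Gamma^2)+1/4$,

$$
\Delta^2\le w\big[4M\min(\Gamma,\Gamma^2)+\tfrac M2\mathbf 1_{\mathcal B}\big].
$$

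Finally, $\Gamma\le g_1+g_2$, where $g_1=\mathsf E[\Gamma^*\mathbf 1_{\mathcal G}|\mathcal H]$ and $g_2=\mathsf E[\Gamma^*\mathbf 1_{\mathcal G^c}|\mathcal H]$. Considering which of the two is larger gives $\min(\Gamma,\Gamma^2)\le4g_1^2+2g_2$. Hence

$$
\mathbb E\Delta^2\le M\,[\,4(56000+82944)+6912\,]\,\eta^2\le2M(600\eta)^2.\qquad\square
$$

### B.2 Concentration at each ensemble size

This step adapts the martingale PAC-Bayes–Bernstein argument of Seldin et al. (2012). Fix a power of two $r$ and parameters $\theta_1,\dots,\theta_r$. Let $X$ be $U^r$ or, if $r\ge2$, $\Delta^r$. In both cases $|X|\le2M$.

Write $X_{j,t}$ for its value on window $t$ of trajectory $j$. Write $\mathbb E_{j,t}$ for expectation given the earlier trajectories and the steps preceding that window. Define

$$
\hat X=\frac1T\sum_{j,t}c_tX_{j,t},\qquad
\bar X=\frac1T\sum_{j,t}c_t\mathbb E_{j,t}X_{j,t},\qquad
v(X)=\frac1T\sum_{j,t}c_t\mathbb E_{j,t}X_{j,t}^2.
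$$

Let $|\lambda|\le1/(2M)$. For each $t_0\in\{1,\dots,\ell\}$, the windows with $t\equiv t_0\pmod\ell$ are disjoint, and they have $c_t\le c_{t_0}$. Applying $e^y\le1+y+y^2$, valid for $|y|\le1$, to them in order gives

$$
\mathbb E\exp\Big(\sum_j\sum_{t\equiv t_0}\frac{c_t}{c_{t_0}}\big[\lambda(X_{j,t}-\mathbb E_{j,t}X_{j,t})-\lambda^2\mathbb E_{j,t}X_{j,t}^2\big]\Big)\le1.
$$

Average the exponents with weights $c_{t_0}/(c_1+\dots+c_\ell)$. By convexity,

$$
\mathbb E\exp\big(n[\lambda(\hat X-\bar X)-\lambda^2v(X)]\big)\le1.
$$

Apply Lemma A.1 with prior $\mu^{\otimes r}$ and failure probability $\delta e^{-3rk}$. Do so for every $r$, each $X$, every integer $k\ge1$, every integer $0\le i\le2\log_2r$, and both signs of $\lambda$, with

$$
A=4rk+\ln(1/\delta),\qquad v=2M2^{-i},\qquad |\lambda|=\min\Big\{\frac1{2M},\sqrt{\frac A{nv}}\Big\}.
$$

The total failure probability is at most $\delta\sum_{r,k\ge1}8re^{-3rk}<\delta$. On the remaining event, take $k=\lfloor\mathrm{KL}\rfloor+1$ and use $\mathrm{KL}(\rho^{\otimes r}\|\mu^{\otimes r})=r\,\mathrm{KL}$. Whenever $\mathbb E_{\rho^{\otimes r}}v(X)\le v$, we obtain

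$$
\big|\mathbb E_{\rho^{\otimes r}}(\hat X-\bar X)\big|\le2\sqrt{vA/n}+2MA/n.\tag{3}
$$

### B.3 Proof of Theorem 3.2

Let $J=\lfloor\log_2(1/x)\rfloor$, so that $m=2^Jm_0$. After averaging over the draws from $\rho$,

$$
\mathbb E_\rho U^m=\mathbb E_\rho U^{m_0}+\sum_{a=1}^J\mathbb E_\rho\Delta^{2^am_0}.
$$

At size $r=2^am_0$ we have $MA/n\le2^ax^2$. Lemma 3.1 holds for every $\rho$ and every start, so it bounds $\mathbb E_{\rho^{\otimes r}}v(X)$ even when $\rho$ depends on the data.

For $U^{m_0}$, we may take $v=2M$, because $\psi(w)^2\le2Mw$ and weights have mean one. Then (3) is at most $2\sqrt2\,x+2x^2$.

For $\Delta^{2^am_0}$, Lemma 3.1 allows $v=2M2^{-(a-1)p/2}$. Then (3) is at most

$$
4\cdot2^{-(a-1)(p-2)/4}\,x+2^{a+1}x^2.
$$

Since $24D_2\le m_0$, replacing $\mathbb E_\rho\mathbb E_{j,t}U^m$ by $\mathbb E_{j,t}U(\rho)$ costs at most $2^{1-J}$. Adding these terms,

$$
\Big|\hat V_m(\rho)-\frac1T\sum_{j,t}c_t\mathbb E_{j,t}U(\rho)\Big|
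\le\Big(2\sqrt2+4\sum_{a=1}^J2^{-(a-1)(p-2)/4}\Big)x+2^{J+2}x^2+2^{1-J}.
$$

Because $2^Jx\in(1/2,1]$, the last two terms total at most $6x$. The sum over $a$ equals $J$ for $p=2$ and is at most $2+\sqrt2$ for $p=4$. The right-hand side is therefore at most $\epsilon_p$.

Finally,

$$
0\le\mathbb E_{j,t}[R_tW_t(\rho)]-\mathbb E_{j,t}U(\rho)\le\operatorname{clip}(\rho).
$$

The quantity $\mathbb E_{j,t}[R_tW_t(\rho)]$ is the mean of $R_t$ when $\pi^\rho$ runs from the start of the window. It is within $\beta_\ell(\rho)$ of $\mathbb E_{\pi^\rho}R_t$. Averaging over $j$ and $t$ completes the proof. $\square$

### B.4 From behavior mixing to target mixing

**Lemma B.1.** *Suppose that the coefficient $\beta$ of the behavior chain at lag $\tau_b$ is at most $1/2$. Let $k=\lceil8+16\ln M\rceil$ and $\tau=k\tau_b$. Suppose that, from every time and state–action pair, the law of the next $\tau$ steps under $\pi^\rho$ has KL divergence at most $\ln M$ from the law under $\pi_b$. Then $\beta_\tau(\rho)\le1/2$.*

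The divergence condition holds whenever the corresponding importance weights are at most $M$.

*Proof.* Run two copies of the $\pi^\rho$ chain, coupled maximally at the ends of $k$ blocks of length $\tau_b$. Let $\kappa_i(z)$ be the KL divergence between the target and behavior kernels of block $i$, started from the pair $z$.

By Pinsker's inequality, these kernels satisfy $\mathrm{TV}\le1/8+2\mathrm{TV}^2\le1/8+\kappa_i(z)$. Copies at $z$ and $z'$ thus meet with probability at least $1/4-\kappa_i(z)-\kappa_i(z')$. By the chain rule, the expected sum of the $\kappa_i$ along each copy is at most $\ln M$.

Let $u_i$ be the probability that the copies have not met after $i$ blocks. Then

$$
1\ge\sum_{i=1}^k(u_{i-1}-u_i)\ge ku_k/4-2\ln M,
$$

so $u_k\le1/2$. $\square$

## Appendix C. Derivation of the Lower Bound

Notation introduced here is local to this appendix. Set $h=\lfloor\ell/2\rfloor-1\ge\ell/5$ and $\varepsilon=1/(30\sqrt h)$.

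### C.1 Policies and posteriors

Choose an integer $G\le K$ and a number $\sigma\in[\varepsilon,1/4]$ as follows.

- If $Kd<3$, take $G=1$ and $\sigma=\max(\varepsilon,\sqrt{Kd}/8)$.
- Otherwise, take $G=\lfloor Kd/3\rfloor$ and $\sigma=1/4$.

Let $q_0=\lfloor k\sigma^2/\varepsilon^2\rfloor$. There are $q=Gq_0$ contexts, arranged in $G$ groups of size $q_0$. In both cases $q\ge c_0k(1+K\ell d)$ for a universal $c_0>0$.

A parameter consists of a group and a vector $\theta\in\{\pm1\}^{q_0}$, and the prior is uniform. Policies differ only at *voting* steps, where the actions are $0$ and $1$. In the $i$-th context of its own group, a policy proposes $1$ with probability $G(1+\sigma\theta_i)/(2K)$. In all other groups it proposes $0$.

For $z\in\{\pm1\}^q$, the posterior $\rho_z$ picks a uniform group. It then draws independent signs whose means are $\varepsilon/\sigma$ times the corresponding entries of $z$. Let $\mathcal R$ be the set of these posteriors. Bounding KL by $\chi^2$ in each coordinate gives $\mathrm{KL}\le q_0\varepsilon^2/\sigma^2\le k$.

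In context $i$, the average proposal probability is $P=(1+\varepsilon z_i)/(2K)$. The $\chi^2$-disagreement is the variance of the proposal probability divided by $P(1-P)$.

- In the first case, if $\sigma=\varepsilon$, then $\rho_z$ is a point mass and $d_2=d_4=0$.
- In the first case with $\sigma>\varepsilon$, the variance is at most $\sigma^2/(4K^2)$ and $P(1-P)\ge1/(5K)$, so $d_2\le d$. If $K=1$, the density ratios differ from $1$ by at most $3\sigma$, so $d_4\le d$.
- In the second case, which requires $K\ge3$, the variance is at most $5GP/(8K)$. Hence $d_2\le2G/K\le d$.

The agent executes the largest proposal, which maximizes the critic $Q(s,a)=a$. It therefore votes $1$ with probability $F(\varepsilon z_i)$, where

$$
F(y)=1-\Big(1-\frac{1+y}{2K}\Big)^K.
$$

We have $p_0:=F(0)\in[1/3,1/2]$, and $F'\in[1/8,1/2]$ on $[-\varepsilon,\varepsilon]$. The behavior policy votes $1$ with probability $p_0$.

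### C.2 The environments

The MDPs are indexed by $\omega\in\{\pm1\}^q$. Let $\eta=\min\{1/4,\sqrt{qM/(352n)}\}$.

An episode has $B=\lfloor n/T\rfloor$ blocks of $\ell$ steps, followed by a fixed state with zero reward. The blocks fit because $1\le n/T\le H/\ell$. Each block has three phases.

1. **Entry.** A fresh uniform context $i$ is drawn. Every $\pi_\theta$ enters, while $\pi_b$ enters with probability $2/M$. A block that is not entered offers no further choices or rewards.
2. **Voting.** During the next $h$ steps, the state records the sum $Z$ of the quantities $\text{vote}-p_0$. Once $|Z|\ge\sqrt h$, the remaining voting steps are idle. Thus $|Z|\le2\sqrt h$.
3. **Payment.** A bit with mean $1/2+\eta\omega_iZ/(2\sqrt h)$ is drawn and stored in the state. It is paid at each of the remaining $\lceil\ell/2\rceil$ steps.

Every full window contains a reset or ends in the fixed state, so $\beta_\ell=0$.

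The importance ratio of a vote $A$ is

$$
1+\frac{(F(\varepsilon z_i)-p_0)(A-p_0)}{p_0(1-p_0)}.
$$

Using $1+y\le e^y$, the product over consecutive votes in one block is at most $\exp(\frac\varepsilon2\cdot\frac92\cdot4\sqrt h)=e^{0.3}$. A window meets at most two blocks and one entry step. Hence $W_t\le(M/2)e^{0.6}<M$ and $\operatorname{clip}=0$. This proves part 1 of Theorem 5.1.

### C.3 Proof of part 2

**Values.** Under $\pi^{\rho_z}$, each vote gives $Z$ a drift of sign $z_i$ and size in $[\varepsilon/8,\varepsilon/2]$. The total drift is at most $\sqrt h/60$ and the total variance is at most $h/4$.

By Kolmogorov's inequality, voting stops early with probability less than $1/2$. The expected number of votes is thus at least $h/2$, and Wald's identity gives $z_i\mathbb EZ\ge\sqrt h/480$. Choosing $z_i\ne\omega_i$ therefore lowers the mean payment in context $i$ by at least $\eta/480$.

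The $B$ blocks carry at least $1/4$ of the total weight $\sum_tc_t$. This is immediate for $\gamma=1$. For $\gamma<1$, we have $B(1-\gamma^\ell)\ge(1-\gamma^H)/2$, so

$$
1-\gamma^{\ell B}\ge1-e^{-(1-\gamma^H)/2}\ge(1-\gamma^H)/4.
$$

Since $\gamma^\ell\ge1/2$, payment steps carry at least $1/4$ of the weight of each block. Consequently,

$$
V(\pi^{\rho_\omega})-V(\pi^{\rho_z})\ge\frac{\eta}{7680}\cdot\frac{\operatorname{Ham}(z,\omega)}q.\tag{4}
$$

**Information.** Flipping $\omega_i$ changes only the payment bits of entered blocks with context $i$. The expected number of these blocks in the data is $2TB/(qM)\le2n/(qM)$. Each bit has mean in $[1/4,3/4]$ and contributes KL divergence at most $(2\eta)^2/(3/16)\le22\eta^2$.

The data laws thus have KL divergence at most $44n\eta^2/(qM)\le1/8$, and total variation at most $1/4$. Write $\hat\rho=\rho_{\hat z}$. By Lemma A.3, some $\omega$ has $\mathbb E\operatorname{Ham}(\hat z,\omega)\ge3q/8$. Since the Hamming distance is at most $q$, it is at least $q/16$ with probability at least $1/3$. Together with (4) and $q\ge c_0k(1+K\ell d)$, this proves part 2.

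**Certificates.** Given a certificate $\mathcal C$, let $\hat\rho$ maximize it over $\mathcal R$. Whenever $\mathcal C$ is valid,

$$
\mathcal C(\rho_\omega)\le\mathcal C(\hat\rho)\le V(\pi^{\hat\rho}).
$$

Its slack at $\rho_\omega$ is then at least the loss of $\hat\rho$. $\square$

### C.4 Proof of Remark 5.2

Take $\ell=4$, $G=K$, $\sigma=\varepsilon$ and $q_0=k$. The bound $\mathrm{KL}\le k$ and the arguments of C.2 and C.3 are unchanged, now with $q=Kk$. They give the lower bound $c\min\{1,\sqrt{MKk/n}\}$.

Each proposal is a bit that equals $1$ with probability at most $1/K$. Its entropy, and hence its mutual information with the parameter, is at most $\ln(eK)/K$. The sum over the at most $4K$ proposals in a window is at most $4\ln(eK)$. $\square$

## Appendix D. A Note on Trajectory-Level Importance Weights

The main theorem of Zitouni et al. (2025) uses a single importance weight for the whole trajectory and assumes that the weighted rewards are bounded. As stated, it does not hold off-policy, because changing one action can rescale every reward.

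Take an initial state with two actions, followed by an absorbing state with one action. Let every reward be $1/2$. The behavior policy is uniform, and the only target policy chooses the first action. Weighted rewards lie in $[0,1]$, $\mathrm{KL}=0$, and their mixing parameter satisfies $\tau_{\min}\le4$.

With $T=1$, their estimator exceeds the unnormalized value by $H_\gamma/2$ with probability $1/2$. At $\delta=1/4$, their bound allows an excess of at most $\sqrt{4H_\gamma\ln(4\sqrt2)}<\sqrt{7H_\gamma}$. The bound therefore fails once $H_\gamma>28$. The windowed weights in Theorem 3.2 avoid this problem, since each action affects at most $\ell$ terms of the estimator.
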